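# Logarithmic VC Dimension of Real-Valued Transformers with Stable Attention Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Dooley et al. (2026) proved that a fixed multi-layer softmax transformer over the reals has VC dimension $O(n^4)$ on inputs of length $n$. Every shattered set has a positive *tolerance* $\eta$: moving the attention scores by at most $\eta$ changes none of the labels. We prove that the set has size $O(\log n+\log\log(4/\eta))$. Weights and inputs are unbounded, arithmetic is exact, and no output margin is assumed. The bound is $O(\log n)$, which is optimal, whenever polynomially many fractional bits of each score determine the labels. It improves on $O(n^4)$ unless $2^{\Omega(n^4)}$ bits are needed, and in that remaining case we do not lower the exponent. For split VC dimension, we replace $O(n^6)$ by $O(n^2+n\log(1/\eta))$ and raise the lower bound, unconditionally, from $\Omega(n)$ to $\Omega(n\log n)$.

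## 1 Introduction

How the capacity of a transformer grows with the input length $n$ is well understood in two settings. With hard attention, the VC dimension is logarithmic in $n$ (Yang et al., 2026). With softmax attention and bounded norms, covering arguments give at most logarithmic dependence (Edelman et al., 2022; Trauger and Tewari, 2024).

For softmax attention with arbitrary real weights and inputs, the known bounds are much larger. Dooley et al. (2026) combined theorems of Karpinski and Macintyre (1997) and Khovanskii (1991) to obtain $O(n^4)$ for VC dimension and $O(n^6)$ for split VC dimension. Pasten et al. (2026) used a bound of the same kind to find a computable function that no transformer expresses. The exponent 4 arises because a transformer evaluates about $n^2$ exponentials, and Khovanskii's theorem charges the square of their number.

We show that this charge can be avoided unless the labels depend on extremely remote digits of the attention scores. Say that a computation has tolerance $\eta$ if its label survives any change of at most $\eta$ in each score. Our main theorem is

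$$\mathrm{VC}_\eta(T^{(n)})=O\bigl(\log n+\log\log(4/\eta)\bigr),$$

where $\mathrm{VC}_\eta$ counts sets shattered with tolerance $\eta$. The ordinary VC dimension is $\sup_{\eta>0}\mathrm{VC}_\eta$.

Tolerance places no limit on magnitudes. An arbitrarily small attention weight may multiply an arbitrarily large value, and a feed-forward layer may amplify an arbitrarily small difference. Related notions are analog noise (Maass and Orponen, 1998) and the all-layer margin (Wei and Ma, 2020). These perturb the activations, whereas we perturb only the scores.

The proof has two ingredients. First, a maximum-volume basis (an Auerbach basis, or the barycentric spanner of Awerbuch and Kleinberg, 2008) expresses each attention output through $d+1$ tokens and some bounded coefficients. Errors in these coefficients can be absorbed *exactly* into the scores. He and Yu (2026) use a related compression of attention states, based on Carathéodory's theorem. Second, we approximate all the coefficients at once by polynomials in a few new variables. For this we use the parametrization lemma that Binyamini, Novikov and Zak (2024) developed for Wilkie's conjecture.

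Among the consequences are the following.

- With a fixed position embedding, some symmetric functions on two symbols cannot be computed with tolerance $2^{-2^{o(n)}}$.
- With tolerance $2^{-\mathrm{poly}(n)}$, a transformer can retrieve only $O(\log n)$ bits of a real number.

Our upper bounds are improvements only when the tolerance is not too small. We do not prove $o(n^4)$ for the supremum over all $\eta$. Table 1 collects the results.

**Table 1.** Bounds for a fixed architecture.

| | VC dimension | split VC dimension |
|---|---|---|
| upper bound (Dooley et al.) | $O(n^4)$ | $O(n^6)$ |
| upper bound, tolerance $\eta$ | $O(\log n+\log\log(4/\eta))$ | $O(n^2+n\log(1/\eta))$ |
| upper bound, entries $\le R$, margin $1/R$ | $O(\log n+\log\log R)$ | $O(n\log n+n\log\log R)$ |
| lower bound, $\eta=1$, $R=\mathrm{poly}(n)$ | $\Omega(\log n)$ | $\Omega(n\log n)$ |

The $\Omega(n)$ lower bound that Dooley et al. list for VC dimension varies the position embedding. It therefore uses $\Theta(n)$ parameters and does not conflict with the first column.

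## 2 Background

### 2.1 Notation

Logarithms are binary, and $[n]=\{1,\dots,n\}$. Throughout, $n\ge2$, $0<\eta\le1$ and $R\ge4$. The symbol $\mathrm{poly}_F$ denotes a polynomial that depends only on $F$.

### 2.2 Previous results on VC dimension

**Theorem 2.1** (Karpinski and Macintyre, 1997). *Let a classifier be a Boolean combination of sign conditions on $s$ smooth functions $\tau_i(X,\theta)$, with parameters $\theta\in\mathbb R^k$. Suppose that every common level set of at most $k$ functions $\tau_i(X,\cdot)$, with $i$ and $X$ chosen separately for each, has at most $B$ connected components. Then the VC dimension is at most $2\log B+(16+2\log s)k$.*

A *Pfaffian chain* of length $q$ is a sequence of analytic functions $f_1,\dots,f_q$ on $\mathbb R^k$ in which every partial derivative of $f_i$ is a polynomial in the coordinates and $f_1,\dots,f_i$.

**Theorem 2.2** (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004). *Consider finitely many polynomials in the coordinates and such a chain. If they and the polynomials defining the chain have degree at most $D$, their common zero set has $2^{O(q^2+(k+q)\log(2kD))}$ connected components.*

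**Theorem 2.3** (Warren, 1968; Goldberg and Jerrum, 1995). *Any $s$ polynomials of degree at most $D$ on $\mathbb R^k$ realize $(2sD)^{O(k)}$ sign vectors in $\{-,0,+\}^s$.*

### 2.3 Previous results on sharp o-minimality

The restricted sub-Pfaffian sets are filtered by classes $\Omega_{F,D}$, increasing in the *format* $F$ and the *degree* $D$. A function belongs to a class when its graph does. We need only the two theorems below. None of their bounds depends on the size of any real coefficient.

**Theorem 2.4** (Binyamini and Vorobjov, 2022; Binyamini et al., 2024, §§1.1, 2, 3).

1. *The zero set of a polynomial of degree $D$ in $F$ variables is in $\Omega_{F,D}$. The graph of $\exp$ on $[-M,M]$ has format and degree bounded independently of $M$.*
2. *A first-order formula of bounded length, whose atoms are sets in $\Omega_{F,D}$, defines a set of format $O_F(1)$ and degree $\mathrm{poly}_F(D)$.*
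3. *The union and the intersection of $S$ sets in $\Omega_{F,D}$ are in $\Omega_{F+1,SD}$.*
4. *Any $S$ subsets of $\mathbb R^\mu$ in $\Omega_{F,D}$ admit a common cell decomposition with $\mathrm{poly}_F(D,S)$ cells. In particular, they realize at most that many membership patterns.*

**Theorem 2.5** (Binyamini et al., 2024, Lemma 13 of the arXiv version). *Let $I=(0,1)$, and let every coordinate of $g\colon I^\mu\to I^S$ be in $\Omega_{F,D}$. For $r\in\mathbb N$ and $\epsilon>0$, there are $\mathrm{poly}_F(D,r,S,|\log\epsilon|)$ maps $\phi\colon I^\mu\to I^\mu$ with two properties. Each $g\circ\phi$ is $C^r$, with all partial derivatives of order at most $r$ bounded by $1$. Every value of $g$ is within $\epsilon$, in the sup norm, of a value of some $g\circ\phi$.*

Here $g$ need not be continuous. It will be essential that the bound is polynomial in the number $S$ of coordinates.

### 2.4 Transformers

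We use the architecture of Dooley et al. (2026), with fixed depth $L$, number of heads $H$, and width $d$. Let $h_i^\ell\in\mathbb R^d$ be the activation at position $i$ after layer $\ell$.

A *row* consists of a layer $\ell$, a head and a position $i$. For $j$ in a nonempty set $J\subseteq[n]$ given by the mask, the row computes

$$s_j=\frac{(W^Qh_i^{\ell-1})\cdot(W^Kh_j^{\ell-1})}{\sqrt d},\qquad v_j=W^Vh_j^{\ell-1},\qquad \mathrm{Att}(s,v)=\frac{\sum_{j\in J}e^{s_j}v_j}{\sum_{j\in J}e^{s_j}}.$$

If $o_1,\dots,o_H$ are the outputs of the rows at $(\ell,i)$, then $h_i^\ell=G_\ell(h_i^{\ell-1},o_1,\dots,o_H)$. The map $G_\ell$ consists of residual connections, a ReLU network with one hidden layer, and layer normalizations with a fixed stabilizer $\varepsilon_0>0$. It is continuous and semialgebraic in its arguments and weights. The *output* is an affine function of $h_n^L$. The *label* is $1$ if the output is positive and $0$ otherwise.

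The parameters form a vector $\theta\in\mathbb R^k$, with $k\ge1$. Each weight is a constant or a coordinate of $\theta$. Each $h_i^0$ is a polynomial in the input $X$ and in $\theta$ that is affine in $\theta$. Discrete inputs are encoded by one-hot vectors. This covers three situations.

- In an *untrained* transformer, $\theta$ lists the weights and any word embedding, so $k=O(1)$.
- If the position embedding is also free, then $k=O(n)$.
- In a *trained* transformer, the weights are fixed. We let $\theta$ list the input vectors at a set $K$ of positions, so $k=d|K|$. The largest VC dimension over all $K$ is the *split VC dimension* (Kozachinskiy et al., 2025).

**Definition 2.6.** An *$\eta$-run* on $(\theta,X)$ adds an arbitrary number in $[-\eta,\eta]$ to each score in each row, and otherwise computes exactly. The pair is *$\eta$-stable* if all its $\eta$-runs have the same label. A set of inputs is *$\eta$-shattered* if each labeling is produced by some $\theta$ that is $\eta$-stable on the whole set. The largest size of such a set is $\mathrm{VC}_\eta(T^{(n)})$.

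A pair is *$R$-bounded* if the weights and the entries of the $h_i^0$ have absolute value at most $R$, and the output has absolute value at least $1/R$.

**Proposition 2.7.** *For an untrained transformer, $\mathrm{VC}(T^{(n)})=\sup_{\eta>0}\mathrm{VC}_\eta(T^{(n)})$. For any transformer, an $R$-bounded pair is $R^{-O(1)}$-stable.*

*Proof.* Given a finite shattered set, choose one $\theta$ per labeling. Lower each output bias slightly, so that the labels are preserved and no output is zero. These finitely many outputs are continuous in the score perturbations, so some $\eta>0$ preserves all their signs.

For an $R$-bounded pair, all activations in all $\eta$-runs are bounded by $R^{O(1)}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and the other operations are $R^{O(1)}$-Lipschitz on this range. Hence an $\eta$-run moves the output by at most $\eta R^{O(1)}$. ∎

## 3 Main results

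### 3.1 VC dimension of transformers

**Theorem 3.1.** *There is a constant $C$, depending only on $L,H,d,k$, such that*

$$\mathrm{VC}_\eta(T^{(n)})\le C\bigl(\log n+\log\log(4/\eta)\bigr).$$

Equivalently, every shattering of $m$ inputs has tolerance at most $4\cdot2^{-2^{m/C}/n}$.

We first rewrite a single row. Let $j_0$ be the first index with maximal score, and put

$$w_j=e^{s_j-s_{j_0}}\in(0,1],\qquad a_j=w_j(v_j-v_{j_0}).$$

Let $r\le d$ be the dimension of the span of the $a_j$. Let $(j_1,\dots,j_r)$ be the lexicographically first tuple that maximizes the Gram determinant of $a_{j_1},\dots,a_{j_r}$. These vectors form a basis of the span, so $a_j=\sum_t\lambda_{jt}a_{j_t}$ for unique numbers $\lambda_{jt}$. Replacing $a_{j_t}$ by $a_j$ multiplies the Gram determinant by $\lambda_{jt}^2$, so $|\lambda_{jt}|\le1$. For $r<t\le d$, set $j_t=j_0$ and $\lambda_{jt}=0$.

We call $(v_{j_0},a_{j_1},\dots,a_{j_d})$ the *frame* of the row, and the numbers $w_j,\lambda_{jt}$ its *coefficients*. The frame may be arbitrarily large, but it involves only $d+1$ tokens. There are many coefficients, but they all lie in $[-1,1]$.

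**Lemma 3.2.** *Let $\tilde w_j,\tilde\lambda_{jt}$ be within $\epsilon=\eta/(2(d+1)n)$ of the coefficients. Put $\tilde Z=\sum_j\tilde w_j$ and $\tilde c_t=\sum_j\tilde\lambda_{jt}$. Then $\tilde Z>0$, and*

$$\tilde o=v_{j_0}+\sum_{t=1}^d\frac{\tilde c_t}{\tilde Z}\,a_{j_t}\tag{1}$$

*equals $\mathrm{Att}(s+\delta,v)$ for some $\delta$ with $\|\delta\|_\infty\le\eta$.*

*Proof.* Put $Z=\sum_jw_j\ge1$ and $c_t=\sum_j\lambda_{jt}$. The differences $\tilde Z-Z$ and $\tilde c_t-c_t$ have absolute value at most $n\epsilon<1$, so $\tilde Z>0$. The indices $j_0,\dots,j_r$ are distinct, because $a_{j_0}=0$ and the other selected vectors are independent. Define

$$w'_{j_t}=w_{j_t}(1+\tilde c_t-c_t)\quad(1\le t\le r),\qquad w'_{j_0}=1+\tilde Z-Z-\sum_{t=1}^rw_{j_t}(\tilde c_t-c_t),$$

and let $w'_j=w_j$ for all other $j$. Then

$$\sum_jw'_j=\tilde Z,\qquad\sum_jw'_j(v_j-v_{j_0})=\sum_t\tilde c_ta_{j_t}.$$

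Thus $\tilde o$ is the average of the $v_j$ with weights $w'_j$. Also $|w'_j/w_j-1|\le(d+1)n\epsilon=\eta/2\le1/2$. So $\delta_j=\ln(w'_j/w_j)$ is defined and satisfies $|\delta_j|\le\eta$. ∎

The conclusion is an equality, so we never have to estimate how an error grows in later layers.

**Proposition 3.3.** *For any inputs $X_1,\dots,X_m$, there is a set $\mathcal C\subseteq\{0,1\}^m$ of size $(mn\log(4/\eta))^{O(1)}$ such that every $\theta$ has $\eta$-runs on these inputs whose label vector lies in $\mathcal C$. The exponent depends only on $L,H,d,k$.*

*Proof sketch.* The full proof is in Appendix A. Suppose that the activations entering a layer are functions of boundedly many variables $z$, with bounded format and polynomial degree. Then so is each frame and each coefficient. A direct description of a sum of $n$ coefficients, however, has format growing with $n$.

Theorem 2.5 lets us approximate all coefficients of all rows by polynomials in one short tuple $u$ of new variables, with polynomially many choices for the polynomials. Adding polynomials in $u$ increases neither format nor degree. So (1) gives new activations of bounded format in $(z,u)$. After $L$ layers, Theorem 2.4(4) counts the label vectors. ∎

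*Proof of Theorem 3.1.* If $X_1,\dots,X_m$ are $\eta$-shattered, then $\mathcal C=\{0,1\}^m$. Hence $m\le C'\log m+C'\log(n\log(4/\eta))$ for a constant $C'$. The theorem follows because $C'\log m\le m/2+O(1)$. ∎

### 3.2 Inputs as parameters

When $k$ grows with $n$, we need explicit dependence on $k$. The next theorem also allows some rows to be *exempt*, meaning that $\eta$-runs never perturb them. In this subsection, constants depend on the architecture but not on $k$.

**Theorem 3.4.** *Fix any set of $\rho\ge0$ exempt rows, and put $q=1+\rho n$. Then*

$$\mathrm{VC}_\eta(T^{(n)})=O\bigl(k^2q^2+kq\log(n/\eta)\bigr).$$

*Proof sketch.* The full proof is in Appendix B. Round the coefficients to a grid and use (1). Once the discrete choices are known, each activation involves only $O(q)$ exponentials. We then apply Theorems 2.1 and 2.2. ∎

If all $LHn$ rows are exempt, stability is vacuous and the bound is $O(k^2n^4)$. This extreme case recovers both upper bounds of Dooley et al. If no row is exempt, we obtain the following.

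**Corollary 3.5.** *A trained transformer with parameter positions $K$ has $\mathrm{VC}_\eta=O(|K|^2+|K|\log(n/\eta))$. Its split VC dimension with tolerance $\eta$ is $O(n^2+n\log(1/\eta))$.*

For bounded pairs, the quadratic term can be removed. The proof is in Appendix C.

**Theorem 3.6.** *A set that is shattered using only $R$-bounded pairs has size $O(k\log(kn\log R))$. For $k=O(n)$, this is $O(n\log n+n\log\log R)$.*

## 4 Symmetric functions

A function on $\Sigma^n$ is *symmetric* if it depends only on the number of occurrences of each symbol. Dooley et al. showed that some symmetric functions on six symbols are inexpressible. They also showed that all those on two symbols are expressible when the position embedding is free.

**Corollary 4.1.** *Fix an architecture. In each case below, for all large $n$, there is a symmetric function on $\Sigma^n$ that no parameters compute with the stated property on all inputs.*

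1. *$|\Sigma|=2$, the position embedding is fixed, and the tolerance is $\eta(n)=2^{-2^{o(n)}}$.*
2. *$|\Sigma|=3$, the position embedding is free, and the pairs are $R(n)$-bounded with $R(n)=2^{2^{o(n)}}$.*
3. *$|\Sigma|=4$, the position embedding is free, and the tolerance is $\eta(n)=2^{-o(n^2)}$.*

*Proof.* Choose one string for each vector of symbol counts. Symmetric functions shatter these $\Theta(n^{|\Sigma|-1})$ strings. Theorems 3.1, 3.6 and 3.4 give the bounds $o(n)$, $o(n^2)$ and $o(n^3)$, respectively. ∎

## 5 Bit indexing

Encode a real $x\in[0,1)$ in a bounded number of positions, and an index $b\in[m]$ in the others. Both encodings are arbitrary. The task is to return bit $b$ of $x$. The bound of Dooley et al. gives $m=O(n^4)$.

**Corollary 5.1.** *Suppose that for each $m$-bit prefix there is an $x$ with that prefix on which a trained transformer answers all $m$ queries correctly and $\eta$-stably. Then $m=O(\log n+\log\log(4/\eta))$.*

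*Proof.* Treat the positions holding $x$ as parameters, so that $k=O(1)$. The $m$ encoded indices are $\eta$-shattered, and Theorem 3.1 applies. ∎

## 6 Positional indexing

Looking up a position gives matching lower bounds. Logarithmic lower bounds like the first one below are already known (Edelman et al., 2022; Yang et al., 2026). We give a construction in order to check its tolerance.

**Proposition 6.1.** *The following hold with tolerance $1$ and constant width.*

1. *An untrained one-layer transformer shatters $\lfloor\log n\rfloor$ inputs.*
2. *A two-layer transformer, with weights depending on $n$, has split VC dimension $\Omega(n\log n)$.*
3. *So does a one-layer transformer with weights independent of $n$.*

*In the first two cases, the pairs used are $\mathrm{poly}(n)$-bounded.*

*Proof.* We set the feed-forward networks to zero and at first omit layer normalization. Let position $j$ hold $(1,j,j^2,y_j,0,0)$, where $|y_j|\le n$. A *lookup at $t$* is a row with scores $\Lambda(2tj-j^2)$ and values $y_j$, where $\Lambda=4+2\ln(8n^2)$. If $|t-j^*|\le1/4$ for some $j^*\in[n]$, then the score of $j^*$ exceeds every other by at least $\Lambda/2$. So in any $1$-run, the result is within $2n^2e^{2-\Lambda/2}=1/4$ of $y_{j^*}$.

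For (1), let input $b$ have $y_j=\pm1$ according to bit $b$ of $j-1$. Perform a lookup at an integer $t$ stored in the query weights. The labels are the bits of $t-1$, so every labeling occurs.

For (2), put $N=\lfloor(n-1)/2\rfloor$. The parameter positions hold integers $y_{N+i}=t_i\in[N]$ for $i\in[N]$. Input $(i,b)$ has $y_n=N+i$ and, for $j\le N$, has $y_j=\pm1$ according to bit $b$ of $j-1$. The first layer performs a lookup at $y_n$, and the second performs a lookup at the result. They write to the two spare coordinates. The label is bit $b$ of $t_i-1$, so $N\lfloor\log N\rfloor$ inputs are shattered.

To restore normalization, represent $h$ by $\sigma(h,-h)$, and divide the query, key and output weights by $\sigma$. Normalization with gain $\sqrt{\varepsilon_0}$ and zero bias multiplies this vector by $(1+\sigma^2\|h\|^2/(6\varepsilon_0))^{-1/2}$. All quantities and Lipschitz constants in the unscaled constructions are polynomial in $n$. So a sufficiently small $\sigma=1/\mathrm{poly}(n)$ changes the output of every $1$-run by less than $1/4$.

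For (3), we use that unions of $n-1$ half-spaces in $\mathbb R^4$ shatter $\Omega(n\log n)$ points (Csikós et al., 2019). We may assume that no boundary passes through these points. The last position holds query $(x,1)$, key $0$ and value $-1$. Each other position is a parameter position. It holds value $+1$ and, as its key, a large multiple of the coefficient vector of a half-space. In every $1$-run, attention returns a number close to $+1$ if $x$ is in the union and close to $-1$ otherwise. With the representation $(h,-h)$, normalization preserves this sign. ∎

Thus Theorem 3.1 is optimal for $\eta\ge2^{-\mathrm{poly}(n)}$. The split bound of Theorem 3.6 is optimal for $R$ between a fixed polynomial and $2^{\mathrm{poly}(n)}$.

## 7 Generalization bounds

Proposition 3.3 gives a guarantee that involves no norms and no assumption on the data distribution.

**Corollary 7.1.** *Fix an untrained transformer, and draw $N$ labeled examples independently from any distribution. With probability at least $1-\delta$, every $\theta$ that is correct and $\eta$-stable on all of them has error at most*

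$$\Pr_X[(\theta,X)\text{ is not }\eta\text{-stable}]+O\!\left(\frac{\log(nN)+\log\log(4/\eta)+\log(1/\delta)}{N}\right).$$

*Proof.* We use the standard double-sample argument. Suppose that some such $\theta$ is both stable and wrong with probability greater than $\alpha\ge8/N$. With probability at least $1/2$, it is stable and wrong on at least $\alpha N/2$ points of a second sample of size $N$.

Form $\mathcal C$ for the combined sample. Some member of $\mathcal C$ is then correct on the first sample and makes at least $\alpha N/2$ errors on the second. If corresponding points of the two samples are swapped at random, a fixed label vector has this property with probability at most $2^{-\alpha N/2}$. So the original event has probability at most $2|\mathcal C|2^{-\alpha N/2}$. Solving for $\alpha$ gives the claim. ∎

The first term of the bound does not involve the labels.

## 8 Future research

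The main open problem is to lower the exponent 4 with no condition on the tolerance. By Theorem 3.1, it would suffice to show that some largest shattered set has tolerance at least $2^{-2^{O(n^c)}}$ with $c<4$. It is also open whether the term $n^2$ in Corollary 3.5 can be replaced by $n\log n$.

## Use of artificial intelligence

This paper, including its proofs, was written by an AI system.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS* 74, 2008.
- P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
- G. Binyamini, D. Novikov and B. Zak. Wilkie's conjecture for Pfaffian structures. *Annals of Mathematics* 199, 2024. arXiv:2202.05305.
- G. Binyamini and N. Vorobjov. Effective cylindrical cell decompositions for restricted sub-Pfaffian sets. *IMRN*, 2022.
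- M. Csikós, N. Mustafa and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20, 2019.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
- B. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.
- A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, 2004.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.
- M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS* 54, 1997.
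- A. Khovanskii. *Fewnomials*. AMS, 1991.
- A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. *NeurIPS*, 2025.
- W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation* 10, 1998.
- H. Pasten, A. Kozachinskiy and C. Rojas. Computable functions not realized by transformers without CoT. arXiv:2612.19070, 2026.
- J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for transformers. *AISTATS*, 2024.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133, 1968.
- C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. *ICLR*, 2020.
- C. Yang, N. Srebro and Z. Li. Tight sample complexity of transformers. arXiv:2606.09731, 2026.

## A Proof of Proposition 3.3

**Lemma A.1.** *Let every coordinate of $f\colon\mathbb R^\mu\to[-1,1]^S$ be in $\Omega_{F,D}$, and let $0<\epsilon\le1/2$. There are $\mathrm{poly}_F(D,S,\log(1/\epsilon))$ polynomial maps $P\colon\mathbb R^\mu\to\mathbb R^S$, of degree $O(\mu+\log(1/\epsilon))$, such that every $z$ satisfies $\|f(z)-P(u)\|_\infty\le\epsilon$ for some $P$ and some $u$.*

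*Proof.* Fix a semialgebraic bijection $\psi\colon I^\mu\to\mathbb R^\mu$. Apply Theorem 2.5 to $g=(f\circ\psi+2)/4$, with accuracy $\epsilon/8$ and order $r=\lceil\max\{2e\mu,\log(8/\epsilon)\}\rceil$.

For each $\phi$, let $P_\phi$ be the Taylor polynomial of $g\circ\phi$ of degree $r-1$ at the center of the cube. On the whole cube, its error in each coordinate is at most

$$\mu^r/r!\le(e\mu/r)^r\le2^{-r}\le\epsilon/8.$$

So every value of $g$ is within $\epsilon/4$ of a value of some $P_\phi$. The maps $4P_\phi-2$ have the required property. ∎

**Reduction to finitely many parameters.** Each $\theta$ determines the subset of $\{0,1\}^m$ formed by the label vectors of its $\eta$-runs. Choose one $\theta$ for each subset that occurs. It suffices to treat the resulting finite set $\Theta$.

The activations are continuous in the perturbations, which range over a compact set. So there is an $M$ that bounds all differences of scores in all $\eta$-runs of members of $\Theta$ on $X_1,\dots,X_m$. We now define frames and coefficients using

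$$w_j=\exp(\max\{s_j-s_{j_0},-M\}).$$

This changes nothing on those runs, and the coefficients still lie in $[-1,1]$ for arbitrary scores and values. By Theorem 2.4(1), no bound below depends on $M$.

**Models.** Put $Q=mn\log(4/\eta)$, and take $\epsilon$ from Lemma 3.2, so that $\log(1/\epsilon)=O(Q)$. Call a set or function *tame* if its format is $O(1)$ and its degree is $Q^{O(1)}$. These constants may grow at each of the boundedly many steps below, but they depend only on $L,H,d,k$.

A *model of level $\ell$* is a family of tame functions

$$h_{b,i}\colon\mathbb R^{2^\ell k}\to\mathbb R^d\qquad(b\in[m],\ i\in[n]).$$

It *covers $\theta$ at $z$* if two conditions hold:

- the first $k$ coordinates of $z$ equal $\theta$;
- for every $b$, the vectors $h_{b,1}(z),\dots,h_{b,n}(z)$ are the activations after layer $\ell$ in some $\eta$-run on $(\theta,X_b)$.

We show by induction on $\ell$ that $Q^{O(1)}$ models of level $\ell$ suffice to cover every $\theta\in\Theta$. At level $0$ one model suffices, since the initial activations are affine in $\theta$.

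**Frames and coefficients are tame.** Fix a model of level $\ell<L$, and put $\mu=2^\ell k$. Read the parameters from the first $k$ coordinates of $z\in\mathbb R^\mu$. For each input and each row of layer $\ell+1$, the scores and values are then tame functions of $z$.

For a tuple $\tau=(j_0,\dots,j_r)$ with $r\le d$, let $U_\tau$ be the set of $z$ at which this row selects $\tau$. Form the vectors $a_j$ relative to $j_0$, and give the empty tuple Gram determinant $1$. Then $U_\tau$ is defined by the following conditions.

- We have $s_{j_0}\ge s_j$ for all $j\in J$, strictly when $j<j_0$.
- The Gram determinant of every $(r+1)$-tuple of the $a_j$ is zero.
- The Gram determinant for $(j_1,\dots,j_r)$ is positive. It is at least that of every other $r$-tuple, and strictly larger than that of every earlier one.

There are $n^{O(1)}$ conditions. Each involves boundedly many scores, values and truncated exponentials, so each defines a tame set by Theorem 2.4(2). By Theorem 2.4(3), their intersection $U_\tau$ is tame.

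On $U_\tau$, each frame entry and each coefficient is a fixed rational function of boundedly many tame functions. For $\lambda_{jt}$, this follows from Cramer's rule applied to the Gram matrix. The full graph is the union of these pieces over the $n^{O(1)}$ tuples $\tau$. Hence all frame entries and coefficients are tame functions on $\mathbb R^\mu$.

**The next level.** Collect the coefficients of all rows of layer $\ell+1$, on all $m$ inputs, into one map $f\colon\mathbb R^\mu\to[-1,1]^S$, where $S\le(d+1)Hmn^2$. Lemma A.1 provides $Q^{O(1)}$ polynomial maps $P$ of degree $O(Q)$.

Fix one of them, and use the coordinates of $P(u)$ as the numbers $\tilde w_j$ and $\tilde\lambda_{jt}$. In each row, the sums $\tilde Z(u)$ and $\tilde c_t(u)$ are polynomials of degree $O(Q)$ in $\mu$ variables, so they are tame. Define $\tilde o(z,u)$ by (1), using the frame at $z$, and set it to $0$ where $\tilde Z(u)=0$. Using the $H$ rows at position $i$ on input $X_b$, put

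$$h'_{b,i}(z,u)=G_{\ell+1}\bigl(h_{b,i}(z),\tilde o_1(z,u),\dots,\tilde o_H(z,u)\bigr).$$

This is a semialgebraic expression of bounded size in boundedly many tame functions, so it is tame. We have obtained a model of level $\ell+1$ for each $P$.

Suppose the original model covers $\theta$ at $z$. Choose $P$ and $u$ with $\|f(z)-P(u)\|_\infty\le\epsilon$. The truncation by $M$ is inactive at $z$. So by Lemma 3.2, each $\tilde o(z,u)$ is exactly the output of its row after the scores are moved by at most $\eta$. Different rows may be perturbed independently, so the new model covers $\theta$ at $(z,u)$. The number of models has grown by a factor $Q^{O(1)}$, which completes the induction.

**Counting labels.** In a model of level $L$, the set of points $z$ at which $X_b$ receives label $1$ is tame. By Theorem 2.4(4), these $m$ sets realize $Q^{O(1)}$ membership patterns. Let $\mathcal C$ consist of all these patterns over all models of level $L$. It has size $Q^{O(1)}$, and it contains the required label vector for every $\theta\in\Theta$. ∎

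## B Proof of Theorem 3.4

Take $\epsilon$ from Lemma 3.2, and put $A=n/\eta\ge2$. The *rounded run* evaluates exempt rows exactly. In every other row, it rounds each coefficient down to a multiple of $\epsilon$ and returns (1). By Lemma 3.2, this is an $\eta$-run. So it suffices to bound the ordinary VC dimension of the rounded run.

**Plans.** Call a pair $(\ell,i)$ a *node*. For $\ell\ge1$, a *choice* at this node specifies:

- for each non-exempt row, the indices $j_0,\dots,j_d$ and the numbers $\tilde c_t/\tilde Z$;
- which ReLUs of $G_\ell$ are active.

The numbers $\tilde c_t$ and $\tilde Z$ are multiples of $\epsilon$ of absolute value at most $2n$. So there are $A^{O(1)}$ choices.

A choice expresses $h_i^\ell$ as a smooth function of $\theta$ and the activations at its *parents*. These are $(\ell-1,i)$, the selected nodes $(\ell-1,j_t)$, and, if the node has an exempt row, all of layer $\ell-1$. A *plan* for a set of nodes assigns choices to them and, recursively, to their parents.

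Going down one layer multiplies the number of nodes by a constant, and adds at most $n$ if an exempt row is met. So a plan for $O(1)$ nodes involves $O(q)$ nodes and $O(q)$ exponentials. There are $A^{O(q)}$ such plans.

Under a plan, the activations are smooth functions defined for all $(X,\theta)$. Apart from sums and products, they use $O(q)$ operations of the forms $e^f$, $f^{-1}$ and $f^{-1/2}$. In the last two, $f$ is a sum of exponentials or a variance plus $\varepsilon_0$, so it is everywhere positive. We have

$$d(e^f)=e^f\,df,\qquad d(f^{-1})=-(f^{-1})^2\,df,\qquad d(f^{-1/2})=-\tfrac12(f^{-1/2})^3\,df.$$

For fixed $X$, these operations therefore form a Pfaffian chain in $\theta$ of length $O(q)$. All degrees are $O(1)$, because the depth is bounded and long sums do not raise degrees.

**Tests.** The rounded run makes its decisions from the signs of the following quantities:

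- differences of two scores;
- Gram determinants and their differences;
- $w_j-\gamma$ and $\Gamma\cdot(\lambda_{jt}-\gamma)$, where $\gamma\in\epsilon\mathbb Z\cap[-1,1]$ and $\Gamma$ is the Gram determinant of the selected tuple;
- the ReLU arguments and the final output.

By Cramer's rule, $\Gamma\cdot(\lambda_{jt}-\gamma)$ is a polynomial in the vectors involved. Over all rows and candidate indices there are $A^{O(1)}$ quantities, and each concerns $O(1)$ nodes. Evaluating each quantity under every plan for its nodes gives $s=A^{O(q)}$ smooth *tests*. Their signs determine the actual choices, layer by layer, and hence determine the label.

Any $k$ tests, at any fixed inputs, are polynomials of bounded degree in $\theta$ and a common chain of length $O(kq)$. By Theorem 2.2, we may take $\log B=O(k^2q^2)$. Theorem 2.1 now gives the bound $O(k^2q^2+kq\log A)$. ∎

## C Proof of Theorem 3.6

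We approximate the transformer by a piecewise polynomial network, and then count layer by layer as in Bartlett et al. (1998).

Write each row as $Z^{-1}\sum_je^{s_j-\max s}v_j$, where $Z=\sum_je^{s_j-\max s}\in[1,n]$. On $R$-bounded pairs, the only operations other than sums, products and maxima are

$$e^t\ \text{ for }t\le0,\qquad t^{-1}\ \text{ for }t\in[1/2,2n],\qquad t^{-1/2}\ \text{ for }t\in[\varepsilon_0,(nR)^{O(1)}].$$

Put $p=\lceil C_0\log(nR)\rceil$. Each of these functions is within $2^{-p}$ of a piecewise polynomial with $O(p)$ pieces of degree $O(p)$. For $e^t$, use $0$ when $t<-p$ and a Taylor polynomial at $0$ otherwise. For the two powers, use the Taylor polynomial at the midpoint of each dyadic interval, where the series converges geometrically. Extend the approximations by zero outside their ranges.

The transformer is a composition of $O(1)$ stages, each $(nR)^{O(1)}$-Lipschitz in the sup norm on these ranges. For $C_0$ large enough, substituting the approximations therefore changes the output of every $R$-bounded pair by less than $1/R$. In particular, it preserves the label.

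Now fix $m$ inputs. Suppose that $\mathbb R^k$ has been partitioned so that, on each part, all quantities computed so far by the approximate network are polynomials in $\theta$ of degree $p^{O(1)}$. The maxima and the pieces used at the next stage are determined by the signs of $O(mn^3p)$ such polynomials. By Theorem 2.3, splitting each part into $(mnp)^{O(k)}$ parts restores the property for that stage.

There are $O(1)$ stages, including the final threshold, so at most $(mnp)^{O(k)}$ label vectors occur. If the inputs are shattered using $R$-bounded pairs, then $2^m\le(mnp)^{O(k)}$. This gives $m=O(k\log(knp))=O(k\log(kn\log R))$. ∎
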